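# OPTIMAL CONVERGENCE RATE OF SMITH PREDICTORS FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

The paper determines how fast the state of a nonlinear plant with input delay $D$ can be predicted by finitely many integrators, constant delay lines and scheduled resets. The plant is analytic, accessible and possibly unstable, and it operates near an equilibrium. The error is the worst case over small inputs, $T$ time units after the last disturbance. A predictor is designed whose error decays doubly exponentially in $T$. Unless the plant has a special triangular structure, no predictor of this kind whose state depends continuously on the input converges faster than doubly exponentially. If no delay line is shorter than $D$, then for every scalar plant not equivalent to a Riccati equation the best error attainable with $d\ge2$ integrators is $\exp(-d^{(1+o(1))T/D})$. For nondegenerate plants of dimension $n$, the base $d$ is replaced by $\Theta(d^{1/n})$.

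**Keywords:** input delay, Smith predictor, nonlinear systems, integrator reset, order of convergence.

## Introduction

The Smith predictor [1] compensates an input delay with very simple means: a model of the plant and a delay line. It requires a stable plant. The predictors of [2, 3] remove this restriction, but they contain a distributed delay, whose realization by differential equations has hidden unstable modes. Resetting the integrators suppresses these modes [4, 5]. Pyrkin and Kalinin [6] showed that one periodically reset correction in Smith's scheme gives exponential convergence for unstable linear plants, and they proposed extending the approach to nonlinear ones.

For a nonlinear plant the exact predictor is given by an implicit integral equation [7], which in general must be approximated on line [8]. Explicit formulas are available for special classes, such as feedforward systems [7] and invariant systems on Lie groups [9]. The main general method that uses only integrators and point delays is the sequential predictor [10–12], for which exponential convergence is proved under a global Lipschitz condition. These works leave open how fast such a scheme can converge, and what is gained by adding integrators.

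The present work answers these questions near an equilibrium of an accessible analytic plant. A suitable reset law gives doubly exponential convergence. The main result is the converse: unless the plant is of *finite type*, as defined below, no choice of nonlinearities, gains or reset times gives more than a doubly exponential rate, as long as the predictor state depends continuously on the input. When the plant is nondegenerate and no delay line is shorter than $D$, as in [1, 6], the optimal order of convergence is found exactly in dimension one. In higher dimensions it is found within a factor that is below $1.45$ when the number of integrators is large.

The reset law applies the Newton correction of multiple shooting [13] in real time. The question of optimal order is modelled on the theory of root-finding iterations [14]. The lower bound adapts the idea of pointer chasing from communication complexity [15, 16]. The messages here are real vectors, so counting is replaced by Brouwer's theorem, in the form of universal maps [17].

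## Problem statement

Consider the plant
$$\dot x(t)=f(x(t),u(t-D)),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with measured state and known $D>0$. The map $f$ is real analytic near the origin, and $f(0,0)=0$. Signals are piecewise continuous and right-continuous, and $|\cdot|$ is the maximum norm.

Fix a small ball $U$ about $0\in\mathbb R^m$ and put $f_v=f(\cdot,v)$ for $v\in U$. Let $\mathfrak L$ be the span of the differences $f_v-f_0$ and of all iterated Lie brackets of the fields $f_v$. The *rank condition* at $x$ means that $\mathfrak L(x)=\mathbb R^n$. It is assumed to hold at $x=0$, as it does whenever the linearization is controllable.

A *predictor with $d$ integrators and delays* $h_1,\dots,h_a>0$ is a system
$$\begin{aligned}
&\dot z=F(t,z,\chi)\quad (t\notin\mathcal T),\qquad z(t)=J(t,z(t^-),\chi(t))\quad (t\in\mathcal T),\\
&w=G(t,z,\chi),\qquad p=H(t,z,\chi),\\
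&\chi(t)=\big(x(t),u(t),w(t-h_1),\dots,w(t-h_a)\big),
\end{aligned}\tag{2}$$
with fixed initial data at $t=0$. Here $z\in\mathbb R^d$, the signal $w$ has any finite dimension, and $\mathcal T$ is a locally finite set of reset times. The only requirements are the following:

- solutions exist for the signals considered;
- $z$ is determined forward in time by its initial value and by $\chi$;
- $z(t^-)$ depends continuously on $u$ in the uniform norm.

This class contains the scheme of [6], with $p=x+\psi$ in its notation, and the sequential predictors.

Fix a small $\delta>0$ and define
$$E(T)=\sup|p(t)-x(t+D)|.$$
The supremum is over all $t\ge T+D$ and all signals with $|x|,|u|\le\delta$ that satisfy (1) on $[t-T,t+D]$. Thus disturbances are allowed before the time $t-T$. The function $E$ is nonincreasing. The *order* of the predictor is
$$\omega=\limsup_{T\to\infty}\Big(\ln^+\frac1{E(T)}\Big)^{D/T}.$$
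It is the factor by which the number of correct digits grows over one delay interval. An error that decays exponentially, and no faster, has $\omega=1$. The problem is to find the largest possible order.

Two properties of the plant will be used.

The plant is *of finite type* if, in some analytic coordinates centred at the origin, it is block triangular,
$$\dot x_i=f_i(x_1,\dots,x_i,u(t-D)),\qquad i=1,\dots,r,$$
and for each $i$ the functions $x_i\mapsto X_i(0,\dots,0,x_i)$, $X\in\mathfrak L$, form a finite-dimensional space. Here $X_i$ is the $i$-th block of $X$. Linear, bilinear, Riccati and strict-feedforward plants are of finite type.

The plant is *nondegenerate* if, for every $\ell$, each polynomial vector field of degree at most $\ell$ is the degree-$\ell$ Taylor polynomial at $0$ of a field in $\mathfrak L$.

## Design of the control law with a predictor

Fix $\ell\ge2$. The predictor state is a polynomial map $P(t,\cdot):\mathbb R^n\to\mathbb R^n$ of degree less than $\ell$. Its coefficients occupy $n\binom{n+\ell-1}{n}$ integrators. Set
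$$\begin{aligned}
&\partial_tP(t,\eta)=\big[f(P(t,\eta),u(t))\big]_{<\ell},\qquad p(t)=P(t,0),\\
&P(t,\eta)=\eta+\operatorname{sat}P\big(t^-,\,x(t)-p(t-D)\big)\qquad\text{at } t=0,D,2D,\dots
\end{aligned}\tag{3}$$
The brackets truncate the Taylor series in $\eta$, and $\operatorname{sat}$ clips each coordinate to $[-\delta,\delta]$. The reset is driven by the usual Smith mismatch $x(t)-p(t-D)$.

**Proposition 1.** *For every $D$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $\ell\ge2$, predictor (3) satisfies*
$$E(T)\le C\,2^{-\ell^{\,T/D-1}},\qquad T\ge D.$$
*In particular, $\omega\ge\ell$.*

**Proof of the proposition.** There are $M\ge\rho>0$ such that, for all small inputs, the flow of $\dot y=f(y,u)$ over any time up to $D$ is holomorphic and bounded by $M$ on the complex polydisc $|y|\le2\rho$. Put $\Gamma=2M/\rho^2$ and take $\delta_0\le1/(4\Gamma)$.

Let $\varphi_i$ be this flow over $[iD,(i+1)D]$, and let $e_i=|p(iD)-x((i+1)D)|\le2\delta$. Just before the reset at $(i+1)D$, the polynomial $P$ is the Taylor polynomial of $\varphi_i$ at $p(iD)$. Where (1) holds, $x((i+2)D)=\varphi_i(x((i+1)D))$. Clipping does not increase the error, so Cauchy's estimates give
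$$e_{i+1}\le2M(e_i/\rho)^\ell,\qquad\text{hence}\qquad \Gamma e_{i+1}\le(\Gamma e_i)^\ell .$$
Always $\Gamma e_i\le1/2$, and the recursion applies at least $T/D-1$ times up to the last reset before $t$. Between resets the error grows by at most a fixed factor. ∎

Suppose the plant is block triangular and each $f_i$ is affine in $x_i$. Then each reset in (3) makes one more block exact, so $E(T)=0$ for large $T$. A lower bound must therefore exclude some plants.

With shorter delay lines, convergence becomes global. Put $h=D/N$ and $p_0=x$, and for $j=1,\dots,N$ set
$$\begin{aligned}
&\dot p_j=f(p_j,u(t-D+jh)),\qquad \dot\Phi_j=f_x(p_j,u(t-D+jh))\,\Phi_j,\\
&p_j(t)=p_j(t^-)+\Phi_j(t^-)\,[\,p_{j-1}(t)-p_j(t-h)\,],\quad \Phi_j(t)=I\qquad\text{at } t=0,h,2h,\dots
\end{aligned}\tag{4}$$

**Proposition 2.** *Let $f$ be of class $C^2$ on $\mathbb R^n\times\mathbb R^m$, with $\|f_x\|\le c_1$ and $f_{xx}$ bounded, and let $N\ge3c_1D$. For every solution of (1) and every initial state of (4), there is $t_*$ such that*
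$$|p_N(t)-x(t+D)|\le\exp\big(-2^{(t-t_*)/h}\big),\qquad t\ge t_* .$$

**Proof of the proposition.** Let $e_j(i)=|p_j(ih)-x(ih+jh)|$, so that $e_0=0$. Each flow map $\varphi$ over time $h$ satisfies $\|\varphi'-I\|\le e^{1/3}-1<0.4$, and its second derivatives are uniformly bounded. Expanding it at $p_j((i-1)h)$ gives, for $ih\ge D+h$,
$$e_j(i)\le1.4\,e_{j-1}(i)+\min\{0.8\,e_j(i-1),\ Ce_j(i-1)^2\}.$$
The first bound gives $e_j(i)\to0$, by induction on $j$. The second gives $\bar e(i)\le C'\bar e(i-1)^2$ for $\bar e=\max_je_j$. Between resets the error grows by a factor of at most $1.4$. The estimate follows. ∎

Now choose $u=\kappa(p_N)$, where $\kappa$ is locally Lipschitz and $\dot x=f(x,\kappa(x+e))$ is input-to-state stable with respect to $e$. Between resets, $p_N$ follows the delay-free closed loop, so solutions exist for all time. For $t\ge D$ the plant obeys the perturbed equation with $e(t)=p_N(t-D)-x(t)$. Under the assumptions of Proposition 2, all signals are therefore bounded and $x(t)\to0$.

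## Main result

The lower bound uses short input pulses, each of which moves many nearby states independently. The predictor has to compress a pulse into finitely many numbers before it learns on which state the pulse will act. Lemmas 1–4 construct the pulses. Lemmas 5 and 6 show what is lost in the compression.

**Lemma 1.** *Suppose the plant is not of finite type. Then there are analytic coordinates $(\xi,\zeta)$ centred at the origin, with $q=\dim\zeta\ge1$ and $\xi$ possibly absent, in which $\dot\xi$ does not depend on $\zeta$. For every $L$, the system formed by $\xi$ and $L$ copies of $\zeta$ under a common input satisfies the rank condition at points $(0,\zeta_1,\dots,\zeta_L)$ arbitrarily close to the origin.*

**Proof of the lemma.** Work in a connected neighbourhood of $0$ on which the rank condition holds. By Chow's theorem, compositions of flows of $\mathfrak L$ act transitively there. Call a distribution *invariant* if it is preserved by the flows of $\mathfrak L^+=\mathfrak L+\mathbb Rf_0$. Note that $[\mathfrak L^+,\mathfrak L]\subset\mathfrak L$.

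Let $\Delta$ be an invariant involutive analytic distribution. A *plaque* is a small connected open piece of one of its leaves. Call an analytic covector field $\psi:\Pi\to(\mathbb R^n)^*$ along a plaque $\Pi$ *finite* if the function space $\psi(\mathfrak L)$ is finite-dimensional. Let $\Delta'(y)$ be the common kernel at $y$ of all finite covector fields along plaques through $y$.

If $\phi$ is a local first integral of $\Delta$, then so is $X\phi$ for each $X\in\mathfrak L$. Hence $d\phi$ is finite, and $\Delta'\subset\Delta$.

Let $\psi$ be finite, $X\in\mathfrak L$ and $Y\in\mathfrak L^+$. The derivatives of $s\mapsto\psi((e^{sY})^*X)$ at $s=0$ are the functions $\psi(\operatorname{ad}_Y^jX)\in\psi(\mathfrak L)$. A finite-dimensional function space is defined by linear relations among point values. By analyticity in $s$, it follows that $\psi((e^{sY})^*X)\in\psi(\mathfrak L)$. Thus flows carry finite covector fields to finite ones, and $\Delta'$ is invariant. By transitivity it has constant rank. It is analytic, because it is obtained locally by transporting one subspace along $e^{s_1X_1}\cdots e^{s_nX_n}$, where $X_1,\dots,X_n\in\mathfrak L$ are independent.

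The distribution $\Delta'$ has two properties.

(i) *On a small plaque $\Pi$, the space $V_\Pi=\{X\in\mathfrak L: X|_\Pi\subset\Delta'\}$ has finite codimension in $\mathfrak L$.* Indeed, the annihilator of $\Delta'$ along $\Pi$ has a local frame of finite covector fields.

(ii) *If $V\subset\mathfrak L$ has finite codimension, then every plaque contains a point $y$ with $V(y)\supset\Delta'(y)$.* Take $y$ where $\dim V(y)$ is maximal on the plaque. Each covector that annihilates $V(y)$ extends locally to an analytic covector field that annihilates $V$, and such a field is finite.

By (i) and (ii), near some point of $\Pi$ the distribution $\Delta'|_\Pi$ is spanned by fields from $V_\Pi$. These fields are tangent to $\Pi$ and preserve $\Delta'$. So $\Delta'$ is involutive at that point, and everywhere by transitivity.

Now put $\Delta_0=T\mathbb R^n$ and $\Delta_i=\Delta_{i-1}'$. This decreasing sequence reaches a term with $\Delta_r'=\Delta_r$. By invariance, the plant is block triangular in Frobenius coordinates adapted to the sequence. If $\Delta_r=0$, then (i) says that the plant is of finite type. Hence $q=\operatorname{rank}\Delta_r\ge1$.

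Choose $(\xi,\zeta)$ with $\Delta_r=\ker d\xi$. At any small point $(0,\zeta_1)$ the rank of $\mathfrak L$ is $n$. Given $\zeta_1,\dots,\zeta_{i-1}$, apply (ii) to the fields that vanish at $(0,\zeta_1),\dots,(0,\zeta_{i-1})$. This gives an arbitrarily small $\zeta_i$ that adds $q$ to the rank. The total, $n+(L-1)q$, is the full dimension. ∎

The next statement is a form of the classical strong accessibility theorem [18].

**Lemma 2.** *Let an analytic system $\dot y=f(y,u)$ satisfy the rank condition at $y^*$. Then there is a step input of arbitrarily short total duration at which the endpoint of the trajectory from $y^*$ is a submersion, as a function of the step values in $U$.*

**Proof of the lemma.** Take $\tau$ so small that all trajectories from $y^*$ of duration less than $\tau$ stay where the rank condition holds. Among step inputs of such duration, choose one at which the rank of the endpoint map is maximal. Nearby step values give a manifold $\Sigma$ of that dimension. Put $\Sigma_s=e^{sf_0}\Sigma$.

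Append a short step of length $s$ with value $0$, and then one of length $s'$ with value $v$. By maximality, $\partial_ve^{s'f_v}(y)$ is tangent to $e^{s'f_v}\Sigma_s$ for $y\in\Sigma_s$. Dividing by $s'$ and letting $s'\to0$ shows that $\partial_vf_v$ is tangent to $\Sigma_s$. Hence so is $f_v-f_0$.

All the fields $\partial_s+f_v$ are therefore tangent to $\{(s,y):y\in\Sigma_s\}$, and so are their differences and brackets. Thus $\mathfrak L$ is tangent to $\Sigma_s$, and $\Sigma$ has full dimension. ∎

**Lemma 3.** *Let $\mathcal E(\alpha,\beta,v)\in\mathbb R^b$ be analytic for $\alpha$ near $0$ and $(\beta,v)$ in a connected open set $\Omega\ni0$. Suppose $\partial_v\mathcal E(0,\cdot,\cdot)$ is onto at some point of $\Omega$. Then there are $\rho,\mu>0$ with the following property. For $|\alpha|\le\rho$ and every cube $Q$ of radius $\tau$ within distance $\rho$ of $0\in\Omega$, there are $\beta$ and a continuous map $v(\theta)$ such that $(\beta,v(\theta))\in Q$ and*
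$$\mathcal E(\alpha,\beta,v(\theta))=\mathcal E(\alpha,\beta,v(0))+\tau^\mu\theta,\qquad\theta\in[-1,1]^b .$$

**Proof of the lemma.** Some $b\times b$ submatrix $A$ of $\partial_v\mathcal E$ has $\det A\not\equiv0$ on $\{0\}\times\Omega$. So a derivative of $\det A$ in $(\beta,v)$, of some order $\gamma$, is bounded away from zero near the origin.

Expand $\det A$ to order $\gamma$ at the centre of $Q$. By equivalence of norms on polynomials, the Taylor polynomial reaches size $c\tau^\gamma$ on the concentric cube of radius $\tau/2$. The remainder is $O(\tau^{\gamma+1})$. Hence, for small $\rho$, this cube contains a point where $\|A^{-1}\|\le C\tau^{-\gamma}$.

At that point, vary only the $b$ components of $v$ that correspond to $A$. Their increment $\eta$ must solve
$$\eta=A^{-1}\big(\tau^\mu\theta-\mathcal R(\eta)\big),\qquad \mathcal R(0)=0,\quad \|\mathcal R'(\eta)\|\le C|\eta| .$$
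For $\mu=2\gamma+2$, the right-hand side is a contraction of the ball $|\eta|\le\tau^{\gamma+1}$. Its fixed point is $O(\tau^{\gamma+2})$ and is continuous in $\theta$. ∎

Fix $\lambda>0$. A *state cube* of radius $\varepsilon$ is a set $\{\xi\}\times(\zeta+[-\varepsilon,\varepsilon]^q)$ in the coordinates of Lemma 1. When nondegeneracy is used, take instead the original coordinates, with $q=n$ and no $\xi$.

A *$\tau$-pulse* is a step input on $[0,\lambda)$ that is bounded by $\tau$ and vanishes from time $\tau$ on. Points $y_1,\dots,y_L$ are *spread to radius $\varepsilon'$ by $\tau$-pulses* if there are $\tau$-pulses $u_\theta$, $\theta\in([-1,1]^q)^L$, continuous in $\theta$ in the uniform norm, that move each $y_i$ in time $\lambda$ to
$$y_i'+(0,\varepsilon'\theta_i).$$
Here the points $y_i'$ are independent of $\theta$ and have a common $\xi$-component.

**Lemma 4.** *In each of the following cases there are $\rho,\mu>0$ such that the assertion holds for all $\varepsilon,\tau\le\rho$ and all state cubes within distance $\rho$ of the origin.*

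*(a) The plant is not of finite type and $L$ is fixed. Any $L$ state cubes of radius $\varepsilon$ with a common $\xi$, repetitions allowed, contain points, one in each, that are spread to radius $\varepsilon^\mu$ by $\varepsilon$-pulses.*

*(b) The plant is nondegenerate and $L\le\binom{n+\ell}{n}$. Any state cube of radius $\varepsilon$ contains $L$ points that are spread to radius $\tau^\mu\varepsilon^\ell$ by $\tau$-pulses.*

**Proof of the lemma.** A pulse with $\nu$ steps gives the map
$$\varphi_{s,v}=e^{(\lambda-\sum s_i)f_0}\circ e^{s_\nu f_{v_\nu}}\circ\dots\circ e^{s_1f_{v_1}} .$$
It is analytic for $v\in U^\nu$, small $\sum|s_i|$ and small initial points, with smallness bounds independent of $\nu$. Its leftmost factor is a local diffeomorphism and does not affect ranks in $v$.

(a) Let $\mathcal E$ be the endpoint of the system with $L$ copies of $\zeta$. Take $\alpha=\xi$ and $\beta=(\zeta_1,\dots,\zeta_L,s)$. Lemmas 1 and 2 give the hypothesis of Lemma 3 for some $\nu$.

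Apply Lemma 3 to a cube of radius $\varepsilon/(3\nu)$ on which the points $(\xi,\zeta_i)$ lie in the given state cubes, $s_i\in[\varepsilon/(3\nu),\varepsilon/\nu]$ and $|v_i|\le\varepsilon$. Set the $\xi$-component of $\theta$ equal to zero. Increasing $\mu$ absorbs the constants.

(b) It suffices to take $L=\binom{n+\ell}{n}$. Choose $\eta_1,\dots,\eta_L\in[-1,1]^n$ at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. Let $\mathcal E$ be the coefficient vector of the polynomial map $W$ of degree at most $\ell$ defined by
$$W(\varepsilon\eta_i)=\varphi_{s,v}(y+\varepsilon\eta_i),\qquad i=1,\dots,L,$$
and take $\alpha=(y,\varepsilon)$, $\beta=s$.

A coefficient of degree $j$ is $\varepsilon^{-j}$ times a fixed linear combination of these values. The remainder of the degree-$\ell$ Taylor expansion of $\varphi_{s,v}$ at $y$, evaluated at $y+\varepsilon\eta_i$, is divisible by $\varepsilon^{\ell+1}$. So $\mathcal E$ extends analytically to $\varepsilon=0$, and at $\alpha=0$ it equals the $\ell$-jet $j_0^\ell\varphi_{s,v}$.

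Jets of flows obey the analytic system $\dot Z=j_0^\ell(f_u\circ Z)$. This prolongation respects brackets, and at $Z=\mathrm{id}$ it sends $X$ to $j^\ell_0X$. Nondegeneracy therefore gives its rank condition at the identity.

By Lemmas 2 and 3, the coefficients of $W$ can be given any increments up to a fixed power of $\tau$ by a continuous family of $\tau$-pulses. To change the values $W(\varepsilon\eta_i)$ by $\varepsilon'\theta_i$ requires coefficient increments of size at most $C\varepsilon'\varepsilon^{-\ell}$. This proves the assertion for the points $y+\varepsilon\eta_i$. ∎

Let $B$ be a closed cube and $\mathcal J\subset\{1,\dots,k\}$. Call a compact set $R\subset B^k$ *$\mathcal J$-large* if for every continuous map $\beta:R\to B^{\mathcal J}$ there is $\theta\in R$ with $\beta(\theta)=\theta_{\mathcal J}$. By Brouwer's theorem, $B^k$ is $\{1,\dots,k\}$-large. Taking $\beta$ constant shows that on an $\{i\}$-large set the coordinate $\theta_i$ takes every value in $B$.

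**Lemma 5.** *Let $R$ be $\mathcal J$-large, let $\mathcal J=\mathcal J_0\sqcup\dots\sqcup\mathcal J_d$, and let $\pi:R\to\mathbb R^d$ be continuous. Then some fibre of $\pi$ is $\mathcal J_i$-large for some $i$.*

**Proof of the lemma.** Suppose not. For each $y\in\pi(R)$ and each $i$ there is a continuous map $\beta_{y,i}:\pi^{-1}(y)\to B^{\mathcal J_i}$ with $\beta_{y,i}(\theta)\ne\theta_{\mathcal J_i}$ everywhere. Extend these maps to $R$ by Tietze's theorem. By compactness, the inequalities persist on $\pi^{-1}(O_y)$ for some neighbourhood $O_y$ of $y$.

A compact subset of $\mathbb R^d$ can be covered by $d+1$ finite families of arbitrarily small closed sets, the sets within each family being pairwise disjoint. This is the standard brick covering. Take such a cover of $\pi(R)$ with each set inside some $O_y$.

Over each set of the $i$-th family, let $\beta_i$ be the corresponding $\beta_{y,i}$, and extend $\beta_i$ continuously to $R$. Every $\theta\in R$ lies over a set of some family $i$, and then $\beta_i(\theta)\ne\theta_{\mathcal J_i}$. So $(\beta_0,\dots,\beta_d)$ contradicts the largeness of $R$. ∎

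It remains to place the pulses in time. Let $S$ be the finite set of all sums of the delays $h_i$ that are less than $D$, with repetitions and the empty sum allowed. Put
$$\sigma=|S|,\qquad g=D-\max S>0 .$$
Choose $\lambda\in(g/2,g)$ so that the numbers $j\lambda+s$, with $j\in\mathbb Z$ and $s\in S\cup\{D\}$, are distinct. Only countably many $\lambda$ are excluded. By periodicity, the distances between these numbers exceed some $\varepsilon_*>0$.

For $j=1,\dots,K$, call $I_j=[j\lambda,j\lambda+\varepsilon_*)$ a *window*, and call the intervals $I_j+s$, $s\in S$, the *visits* to it. All visits are disjoint. The *record* of a visit is the left limit of $z$ at its right end. Put $b_j=j\lambda+D$, the time at which window $j$ reaches the plant. Since $\lambda<g$,
$$\text{all visits to } I_{j+1}\text{ end before } b_j . \tag{5}$$

In a *test motion*, $u=0$ outside the windows, $x=0$ before $b_0=D$, the state jumps to a small value $x(D)$, and (1) holds afterwards.

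**Lemma 6.** *On test motions, $z(t)$, $w(t)$ and $p(t)$ are determined by the following data:*

1. *$x(D)$ if $t\ge b_0$, and the inputs on the windows with $b_j\le t$;*
2. *the records of the visits that have ended by time $t$;*
3. *the input on $I_j$, if $t$ lies in a visit to $I_j$.*

**Proof of the lemma.** Divide time into steps $[t',t'')$ shorter than every $h_i$, with all $b_j$ and all endpoints of visits among the division points. The list of data does not change within a step. Proceed by induction on the steps.

The state $x(t)$ is determined by item 1. The input $u(t)$ is zero or is given by item 3.

The data for the time $t-h_i$ are among the data for $t$. Indeed, let $t-h_i\in I_j+s$ with $s\in S$. If $s+h_i<D$, then $t$ lies in a visit to $I_j$. Otherwise $t\ge b_j$. So $w(t-h_i)$ is determined by the induction hypothesis, and $\chi$ is determined on the whole step.

Finally, either $z(t'^-)$ is a record, or the data for the preceding step are among the present data. In both cases $z(t'^-)$ is determined. Uniqueness of solutions completes the step. ∎

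For $s\ge1$ put
$$\ell(s)=\max\Big\{\ell:\ \binom{n+\ell-1}{n}\le s\Big\},$$
so that $\ell(s)\sim(n!\,s)^{1/n}$ as $s\to\infty$.

**Theorem.** *Let $f$ be analytic, with $f(0,0)=0$ and the rank condition at the origin. Let $D>0$ be arbitrary and $0<\delta\le\delta_0$.*

*(a) Suppose the plant is not of finite type. For every $d$ and every set of delays there are $C,T_0$ such that every predictor (2) with $d$ integrators and these delays satisfies*
$$E(T)\ge\exp(-e^{CT}),\qquad T\ge T_0 .$$
*Predictor (3) satisfies $E(T)\le\exp(-e^{cT})$ for some $c>0$ and all large $T$.*

*(b) Suppose the plant is nondegenerate. Let $\omega^*(d)$ be the supremum of the orders of predictors (2) with $d$ integrators and all $h_i\ge D$. Then*
$$\ell(d/n)\le\omega^*(d)\le\ell(d),\qquad d\ge n(n+1).$$
*As $d\to\infty$, the ratio of the two bounds tends to $n^{1/n}<1.45$.*

*(c) Suppose $n=1$ and no local analytic change of coordinate brings $f$ to the Riccati form $a_0(u)+a_1(u)x+a_2(u)x^2$. Then $\omega^*(d)=d$ for all $d\ge2$, and predictor (3) attains this order.*

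**Proof of the theorem.** The attainability claims follow from Proposition 1. The lower bounds on $E$ in (a) and (b) come from one construction.

Fix a large $K$ and put $\tau=e^{-\Lambda K}$. Consider test motions with $|u|\le\tau$ and $|x(D)|=O(\tau)$. By Gronwall's inequality, for a suitable constant $\Lambda$ they tend to zero uniformly on $[0,b_{K+1}]$ as $K\to\infty$. For large $K$ they are therefore admissible in the definition of $E$, they stay where Lemma 4 applies, and $\tau$-pulses fit into the windows. Put
$$k=(d+1)^\sigma,\qquad L=k^{\lfloor D/\lambda\rfloor}.$$
In case (b), $S=\{0\}$ and $\lambda>D/2$. Hence $L=k=d+1\le\binom{n+\ell}{n}$ for $\ell=\ell(d)$.

A tree of state cubes is now constructed. The cubes of generation $j$ have a common $\xi$ and a common radius $\varepsilon_j$, and they consist of possible values of $x(b_j)$. The root has generation 1, centre $0$ and radius $\varepsilon_1=\tau$. Let $R_0$ be the set of values $x(D)$ for which $x(b_1)$ lies in the root. At each moment one cube is *current*, initially the root.

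Each window $j$ will receive a compact set $R_j$ of pulse parameters. Every choice of one element from each $R_j$ gives a test motion. The sets are reduced in chronological order, so that all records issued so far, and all data in item 1 of Lemma 6, are the same for all remaining choices. There are three kinds of events.

*Start of window $j$.* Let $i\ge0$ be the least index with $b_i>j\lambda$. The current cube then has generation $i+1$, and $1\le j-i\le\lfloor D/\lambda\rfloor$. Take its $k^{j-i-1}$ descendants of generation $j$; if $j=i+1$, take the cube itself. In case (b) only the latter occurs.

By Lemma 4, choose $k$ points $y_{Q,1},\dots,y_{Q,k}$ in each such cube $Q$ so that all of them, at most $L$ in number, are spread to the radius
$$\varepsilon_{j+1}=\varepsilon_j^\mu\quad\text{in case (a)},\qquad \varepsilon_{j+1}=\tau^\mu\varepsilon_j^\ell\quad\text{in case (b)}. \tag{6}$$
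The cube swept from $y_{Q,\iota}$ is the $\iota$-th child of $Q$. Group the pulse parameters by the index $\iota$. They then range over $R_j=B^k$, where $B=\prod_Q[-1,1]^q$.

*End of a visit to window $j$.* By Lemma 6, the record is a function of the parameter in $R_j$ alone, and this function is continuous. Split the index set for which $R_j$ is large into $d+1$ equal parts. Replace $R_j$ by the fibre given by Lemma 5. The record is now constant. After all $\sigma$ visits, $R_j$ is $\{\iota_j\}$-large for some index $\iota_j$.

*Time $b_j$, for $0\le j<K$.* By induction, the current cube $Q$ has generation $j+1$, and $x(b_{j+1})$ sweeps it as the parameter runs over $R_j$. By (5), the index $\iota=\iota_{j+1}$ is already defined. Reduce $R_j$ to one element for which $x(b_{j+1})=y_{Q,\iota}$, and make the $\iota$-th child of $Q$ current.

Since $R_{j+1}$ is $\{\iota\}$-large, $x(b_{j+2})$ sweeps this child. By (5), the set $R_{j+1}$ is not reduced again before $b_{j+1}$. So the induction continues.

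After all events, take $t_1=(K+1)\lambda$. This time precedes $b_K$ and lies in no visit. By Lemma 6, $p(t_1)$ is the same for all remaining motions. But $x(t_1+D)=x(b_{K+1})$ sweeps a cube of radius $\varepsilon_{K+1}$, and (1) holds on $[D,t_1+D]$. Therefore
$$E\big((K+1)\lambda-D\big)\ge c\,\varepsilon_{K+1},$$
where $c>0$ depends only on the coordinates. From (6),
$$\ln\frac1{\varepsilon_{K+1}}=\Lambda K\mu^K\quad\text{in case (a)},\qquad \ln\frac1{\varepsilon_{K+1}}\le\Lambda K(1+\mu K)\,\ell^K\quad\text{in case (b)}.$$
None of the constants depends on the maps or the reset times in (2). Since $E$ is nonincreasing, the first relation proves (a). The second gives $\omega\le\ell^{D/\lambda}$, and letting $\lambda\to g=D$ proves (b).

For (c), use Lie's theorem [19, Ch. 2]: a finite-dimensional Lie algebra of analytic fields on the line, not all vanishing at a point, lies in the span of $\partial_x,\ x\partial_x,\ x^2\partial_x$ in a suitable coordinate near that point. Under the hypothesis of (c), the algebra $\mathfrak L^+$, and hence $\mathfrak L$, is therefore infinite-dimensional.

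By analyticity, $\mathfrak L$ contains fields that vanish at $0$ to arbitrarily high finite order. A bracket with a field that is nonzero at $0$ lowers a positive order by exactly one. So every order occurs, and the plant is nondegenerate. For $n=1$ one has $\ell(d)=d$, and (b) applies. ∎

## Examples

**A scalar unstable plant.** For $\dot x=x-x^3+u(t-D)$, the algebra $\mathfrak L$ contains $x^j\partial_x$ for all $j$. With three integrators, (3) reads
$$\dot p=p-p^3+u,\qquad \dot q_1=(1-3p^2)q_1,\qquad \dot q_2=(1-3p^2)q_2-3pq_1^2 .$$
At multiples of $D$ the state is reset to $(\operatorname{sat}(p+q_1e+q_2e^2),\,1,\,0)$, where $e=x(t)-p(t-D)$. The number of correct digits triples over each delay interval. No predictor (2) with three integrators and no delay line shorter than $D$ has a higher order.

**The Van der Pol oscillator.** Let
$$\dot x_1=x_2+x_1-x_1^3/3,\qquad \dot x_2=-x_1+u(t-D).$$
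Successive brackets give $\partial_2,\ \partial_1,\ x_1^2\partial_1,\ x_1\partial_1\in\mathfrak L$. The terms $x_2\partial_1$, $x_1\partial_2$ and $x_1^3\partial_1$ of $f_0$ have distinct nonzero eigenvalues under $\operatorname{ad}_{x_1\partial_1}$, so each lies in $\mathfrak L$.

Thus $\mathfrak L$ contains all linear fields and all $x_1^j\partial_1$. The images of $x_1^j\partial_1$ under orientation-preserving linear changes of coordinates span all homogeneous fields of degree $j$. So the plant is nondegenerate, and
$$\sqrt d-2<\omega^*(d)<\sqrt{2d},\qquad d\ge6 .$$

**The inverted pendulum.** Let $\dot x_1=x_2$, $\dot x_2=\sin x_1+u(t-D)$. Here $\partial_1,\partial_2\in\mathfrak L$, so an invariant line field would be constant. The Jacobians of $f_0$ have no common eigenvector, so there is no such field, and a triangular form can have only one block.

For $\alpha=\alpha(x_1)$ one has $[\alpha\partial_2,[\alpha\partial_2,f_0]]=-(\alpha^2)'\partial_2$. Starting from $[\partial_1,f_0]=\cos x_1\,\partial_2$, this gives $\cos(2^jx_1)\,\partial_2\in\mathfrak L$ for all $j$. The pendulum is not of finite type, and its best rate is doubly exponential.

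**Generic plants.** Let $f=F(x)+e_nu$, so that $\partial_n^jF\in\mathfrak L$ for $j\ge1$. A functional on $\ell$-jets is a differential operator $\mathcal D$ with constant coefficients. It annihilates all these fields only if $\mathcal DF$ is constant on the $x_n$-axis. This forces $\mathcal D=0$ for
$$F=\sum_{i}\sum_{|\gamma|\le\ell}x_1^{\gamma_1}\cdots x_{n-1}^{\gamma_{n-1}}\,x_n^{M_{i\gamma}}\,e_i,$$
where the $M_{i\gamma}$ are distinct positive multiples of $\ell+1$. Hence, for each $\ell$, the nondegeneracy condition holds outside a proper algebraic set of Taylor coefficients of $F$.

## Conclusion

Near an equilibrium of an accessible analytic plant that is not of finite type, the best worst-case rate of a predictor (2) is doubly exponential. It is reached by a model of the plant, its variational equations and one periodic reset. For nondegenerate plants with no delay line shorter than $D$, the optimal order with $d$ integrators is $\Theta(d^{1/n})$, and it equals $d$ in the scalar case.

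The lower bounds concern predictors that must work for all small inputs and that read the stored input through constant delays. They do not apply to a processor that replays this input faster than real time. Shorter delay lines can raise the order, as (4) shows. Part (a) of the theorem bounds the order for every set of delays, but its exact value in that case remains open.
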